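\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{\bf Binary Oracle Gossip at Nearly the Rate of Standard Gossip}
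\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Binary Oracle gossip, two sampled neighbours learn only which of them holds the larger value. We give stepsizes, drawn before the run, with which this method attains the iteration complexity of standard randomized gossip on every connected graph, up to logarithmic factors. We also prove a lower bound for all predetermined stepsizes, which matches the leading term of our upper bound on regular expanders.
\end{abstract}

\section{Introduction}

We study average consensus on a connected undirected graph $\cG=(\cV,\cE)$ with $n\ge2$ nodes, $m$ edges and algebraic connectivity $\alpha=\alpha(\cG)$. Node $i$ starts with a private number $c_i$, and all nodes want to find the mean $\bar c$ by talking to their neighbours. Standard Gossip \cite{boyd} repeatedly samples an edge and averages the values at its ends. It needs $O(m/\alpha)$ iterations to halve the error, but it shows each node the values of its neighbours.

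Hanzely, Kone\v{c}n\'y, Loizou, Richt\'arik and Grishchenko \cite{hanzely} proposed three variants that disclose less. The most restrictive one uses a \emph{Binary Oracle}: the sampled nodes are told who has the larger value, and that node hands a prescribed amount $\lambda^t$ to the other. They proved a rate of $O(1/\sqrt k)$ for predetermined stepsizes \cite[Theorem 6]{hanzely}. For stepsizes computed from the current values of all nodes, they proved a linear rate that is $m$ times slower than that of Standard Gossip \cite[Theorem 7]{hanzely}. They asked whether the sublinear rate can be improved without such information.

We show that it can, and that the factor $m$ can be removed at the same time. The oracle, the update rule and the starting point stay as they are. Only the stepsizes change.

\subsection{Background}

\emph{Private gossip.} The other two methods of \cite{hanzely} use more information per iteration. The $\epsilon$-Gap Oracle has three possible answers and a sublinear rate. Controlled Noise Insertion reaches the rate of Standard Gossip, but exchanges real numbers.

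\emph{Sign-based network algorithms.} Zhang, You and Ba\c{s}ar \cite{zhang} analyze distributed optimization with signs of relative states, and obtain rates up to $O(\log k/\sqrt k)$. In token load balancing, related dynamics have been analyzed in terms of edge expansion \cite{ghosh}. There the nodes also test whether their gap exceeds a threshold, which prevents overshooting.

\emph{Step decay for sharp functions.} The Binary Oracle method is the stochastic subgradient method for $f(x)=\frac1m\sum_{(i,j)\in\cE}|x_i-x_j|$. This function is sharp, with constant $\mu=\min\{f(x):x\perp\ones,\ \|x\|=1\}$, and geometric step decay is known to give linear or nearly linear rates for sharp functions \cite{goffin,xu,davis,jeong}. These are the strongest earlier results that we know to be relevant here. In particular, Davis, Drusvyatskiy and Charisopoulos \cite{davis} reduce the error by a factor $\varepsilon$, with probability $1-\delta$, using $O(\mu^{-2}\log(1/\varepsilon)\log(\log(1/\varepsilon)/\delta))$ samples. Their method adds restarts, regularization and a selection among independent runs. Jeong, Needell and Rebrova \cite{jeong} treat the plain sign iteration for isotropic measurements satisfying a sharpness condition.

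Sharpness does not recover the rate of Standard Gossip. Comparing the $\ell_1$ and $\ell_2$ norms on $\R^m$ gives
\[
m/\alpha\;\le\;\mu^{-2}\;\le\;m^2/\alpha ,
\]
and the first inequality is often far from tight. On every regular graph, the centered indicator of one node shows that $\mu^{-2}\ge n^2/8$, whereas $m/\alpha=O(n)$ on regular expanders. On two equal cliques joined by an edge, $\mu^{-2}$ has order $n^5$ and $m/\alpha$ has order $n^3$.

\emph{Stronger forms of communication.} Linear rates with few bits per message are known when nodes encode their states so that neighbours can track them \cite{carli,koloskova}. With real-valued messages and momentum, Standard Gossip can itself be accelerated \cite{even}. These protocols lie outside the comparison model studied here.

\subsection{Main Contributions}

{\bf Upper bound.} We give a predetermined stepsize sequence whose complexity is governed by $m/\alpha$ on every graph (Theorem~\ref{thm:main}); see Table~\ref{tab}. Up to logarithms, this gains a factor $m$ over the rule of \cite{hanzely} that uses global information. Over the sharpness bounds it gains a factor $n$ on regular expanders and $n^2$ on two joined cliques. On graphs such as the cycle, where $\mu^{-2}$ already has order $m/\alpha$, there is no polynomial gain over those bounds.

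{\bf No prior knowledge.} The sequence above uses upper bounds on $m/\alpha$ and on the spread of the initial values. For the best iterate, neither is needed (Corollary~\ref{cor:universal}).

{\bf Lower bound.} On regular expanders, and over a wide range of accuracies, the optimal complexity with predetermined stepsizes is $\Theta\bigl(n\frac{\log n}{\log\log n}\log\frac1\varepsilon\bigr)$ (Theorems~\ref{thm:main} and~\ref{thm:lower}).

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|l|}
\hline
Method & Order of iterations & Comment\\
\hline\hline
Standard Gossip \cite{boyd} & $\frac m\alpha\log\frac n\varepsilon$ & values are disclosed\\
\hline
Binary Oracle \cite[Thm 6]{hanzely} & $n/\varepsilon^2$ & bounds only $\min_{t\le k}\E f(x^t)$\\
\hline
Binary Oracle \cite[Thm 7]{hanzely} & $\frac{m^2}\alpha\log\frac n\varepsilon$ & stepsizes use all current values\\
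\hline
Step decay \cite{davis} & $\mu^{-2}\log\frac n\varepsilon\log\log\frac n\varepsilon$ & modified iteration\\
\hline\hline
{\bf New:} Theorem~\ref{thm:main} & $\frac m\alpha\bigl(\log^3n+\frac{\ell}{\log\ell}\log\frac1\varepsilon\bigr)$ & every connected graph\\
\hline
{\bf New:} Theorem~\ref{thm:lower} & at least $n\frac{\log n}{\log\log n}\log\frac1\varepsilon$ & regular $\cG$, $e^{-n^{1/4}}\le\varepsilon\le\frac1n$\\
\hline
\end{tabular}
\caption{Iterations to reach accuracy $\varepsilon$ when $\|c-\bar c\ones\|_\infty=1$, at a constant confidence level. Here $\ell$ has order $\log(n\log(1/\varepsilon))$.}
\label{tab}
\end{table}

{\bf Technique.} Our stepsizes have a Rayleigh distribution. We show that, under a Gaussian perturbation of the state, a sign step of Rayleigh length has exactly the same law as a clipped averaging step (Lemma~\ref{lem:identity}). The centered case says that such steps preserve a Gaussian law, and follows from the classical formula for the invariant law of a reflected random walk \cite[Section VI.11]{feller}. We are not aware of an earlier appearance of the general identity. It is an intertwining of Markov kernels in the sense of \cite{rogers}. We also borrow the hyperbolic cosine potential from balanced allocations \cite{peres} and the trace exponential method from \cite{ahlswede}.

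\subsection{Measures of Success}

We bound the Euclidean error $\|x^k-\bar c\ones\|$. This controls the measures used in \cite{hanzely}: the dual suboptimality equals $\frac12\|x^k-\bar c\ones\|^2$, and every gap $|x_i^k-x_j^k|$, hence also $f(x^k)$, is at most $\sqrt2\|x^k-\bar c\ones\|$. Each iteration discloses one comparison. As in \cite{hanzely}, no formal privacy guarantee is claimed.

\subsection{Outline}

Section~\ref{sec:gauss} proves the identity between sign steps and clipped averaging. Section~\ref{sec:private} describes the stepsizes and states the complexity results, and Section~\ref{sec:conclusion} concludes. The remaining proofs are in the Appendix.

\section{Gaussian Analysis of the Binary Oracle}\label{sec:gauss}

\subsection{Setup}

To an edge $(i,j)$ we attach the unit vector with entries $1/\sqrt2$ at $i$, $-1/\sqrt2$ at $j$, and zero elsewhere. Edges are sampled independently and uniformly, and $a_t$ denotes the vector of the edge sampled in iteration $t$. Let $\mP=\mI-\ones\ones^\top/n$, and fix a number $\tau\ge4m/\alpha$. The matrix $2m\,\E[a_ta_t^\top]$ is the Laplacian, whose trace $2m$ is at least $(n-1)\alpha$. Therefore
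\begin{equation}\label{eq:gap}
\E[a_ta_t^\top]\succeq\tfrac2\tau\mP,\qquad \tau\ge n .
\end{equation}
Every connected graph on $n$ nodes has algebraic connectivity at least $1/n^2$. Indeed, two entries of a unit vector orthogonal to $\ones$ differ by at least $1/\sqrt n$, and we can apply Cauchy--Schwarz along a path joining them. In particular, $\log(4m/\alpha)=\Theta(\log n)$.

A \emph{Rayleigh} variable $\xi$ satisfies $\Prob(\xi>y)=e^{-y^2/2}$ for $y\ge0$. Its density is unimodal and bounded by $1$, and $\E\xi^2=2$. We use the stepsizes $\lambda^t=s_t\xi_t/\sqrt2$, where the $\xi_t$ are independent Rayleigh variables and the \emph{scales} $s_t>0$ are deterministic. With $\sgn0=1$, the Binary Oracle method reads
\begin{equation}\label{eq:iter}
x^{t+1}=x^t-s_t\,\xi_t\,\sgn\ip{a_t}{x^t}\;a_t .
\end{equation}
This iteration preserves the mean and commutes with adding multiples of $\ones$. In all lemmas we therefore take $\bar c=0$ and work in $\ones^\perp$. The symbols $Z,Z'$ denote $\cN(0,\mP)$ vectors, and $N,N_t,N_t',N_t''$ denote $\cN(0,1)$ variables. They are drawn independently of each other and of the other sources of randomness. We write $\clip_r(o)=\max(-r,\min(o,r))$.

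\subsection{Sign Steps as Clipped Averaging}

\begin{lem}\label{lem:identity}
Let $u\in\R$, $\sigma>0$, $\kappa\ge0$ and $s=\sigma\sqrt{1+\kappa}$. Let $X\sim\cN(u,\sigma^2)$, $N$ and a Rayleigh variable $\xi$ be independent, and put $O=(1+\kappa)u+s\sqrt\kappa\,N$. Then
\[
X-s\xi\sgn X\qquad\text{and}\qquad X-\clip_{s\xi}(O)
\]
have the same law.
\end{lem}

\begin{proof}
By scaling, assume $s=1$. Let $g$ be bounded with a bounded continuous derivative. For $x\in\R$ and $o\in[-\infty,\infty]$,
\[
g(x-\clip_\xi(o))-g(x)=-\int_\R\bigl(\ind{y>0}-\ind{y>o}\bigr)\,\ind{|y|<\xi}\,g'(x-y)\,dy .
\]
Since $\Prob(\xi>|y|)=e^{-y^2/2}$, the expectation over $\xi$ equals
\[
-\sqrt{2\pi}\;\E\bigl[(\ind{Y>0}-\ind{Y>o})\,g'(x-Y)\bigr],
\]
where $Y\sim\cN(0,1)$ is independent of everything else. The clipped step is the case $(x,o)=(X,O)$. The sign step is the case $x=X$, $o=\infty\cdot\sgn X$, in which $\ind{Y>o}=\ind{X<0}$. It remains to check that
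\[
\E[\ind{X<0}\,g'(X-Y)]=\E[\ind{O-Y<0}\,g'(X-Y)] .
\]
As $\sigma^2(1+\kappa)=1$, both $X$ and $\sigma^2(O-Y)$ have mean $u$, variance $\sigma^2$, and covariance $\sigma^2$ with $X-Y$. The Gaussian pairs $(X,X-Y)$ and $(\sigma^2(O-Y),X-Y)$ thus have the same law.
\end{proof}

The variable $O$ does not depend on the noise $X-u$. The noise therefore passes through the step unchanged, and the identity can be iterated.

\begin{lem}\label{lem:hidden}
Let $x^0=z^0+\sigma Z$ with $z^0$ independent of $Z$, and run \eqref{eq:iter} at the constant scale $s=\sigma\sqrt{1+\kappa}$. Define the \emph{hidden chain}
\begin{equation}\label{eq:hidden}
z^{t+1}=z^t-\clip_{s\xi_t}\bigl((1+\kappa)\ip{a_t}{z^t}+s\sqrt\kappa\,N_t\bigr)\,a_t .
\end{equation}
Then for each $t$, the iterate $x^t$ has the law of $z^t+\sigma Z$ with $Z$ independent of $z^t$.
\end{lem}

\begin{proof}
Apply one step of \eqref{eq:iter} to $z^t+\sigma Z$, conditionally on $z^t$ and $a_t$. The component along $a_t$ has law $\cN(\ip{a_t}{z^t},\sigma^2)$. It is independent of the orthogonal component, which the step leaves unchanged. By Lemma~\ref{lem:identity}, the result has the law of $z^{t+1}+\sigma Z$. The claim follows by induction.
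\end{proof}

For $\kappa=0$, the hidden chain averages the two sampled values if they are close, and otherwise moves them towards each other. It never overshoots. We will also use $\kappa=1$, in order to create the Gaussian perturbation. The next definition records how much of it is present.

\begin{defn}
Write $X\approx_\beta X'$ if the laws of $X$ and $X'$ are within total variation distance $\beta$. A random vector $X\in\ones^\perp$ is \emph{$(\sigma,M,\beta)$-masked} if $X\approx_\beta z+\sigma Z$ for some random $z\in\ones^\perp$ that is independent of $Z$ and satisfies $\|z\|_\infty\le M$.
\end{defn}

\section{Private Gossip with Rayleigh Stepsizes}\label{sec:private}

\subsection{The Stepsize Schedule}

The schedule has parameters $R>0$, $\tau\ge2$ and $\delta\in(0,\frac12]$. With $C_0$ a sufficiently large absolute constant, put
\[
L=C_0\log\frac\tau\delta,\qquad \gamma=\frac{10^{-4}}L,\qquad J=\Bigl\lceil\frac{3L}{\log(1+\gamma)}\Bigr\rceil,\qquad
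\delta_j=\frac{\delta}{8j^2},\qquad \ell_j=\log\frac\tau{\delta_j}.
\]
The scale is constant within each of the following phases, which are run in order.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Phase & Length & Scale $s_t$\\
\hline
Seeding & $\lceil\tau L\rceil$ & $e^{-L}R$\\
Heating, $j=1,\dots,J$ & $\lceil100\tau L\rceil$ & $\sqrt2\,(1+\gamma)^{j-J-2}R$\\
Settling & $\lceil2\cdot10^6\tau L^{3/2}\rceil$ & $R$\\
Cooling, $j=1,2,\dots$ & $\lceil33\tau\ell_j\rceil$ & $(\ell_1\cdots\ell_j)^{-1/2}R$\\
\hline
\end{tabular}
\end{center}

\begin{algorithm}[H]
\textbf{Input:} private values $c\in\R^n$; parameters $R,\tau,\delta$.\\
\textbf{Initialize:} $x^0=c$. Draw the stepsizes $\lambda^t=s_t\xi_t/\sqrt2$, for instance from a common seed.\\
\textbf{For} $t=0,1,2,\dots$
\begin{enumerate}
\item Sample an edge $(i,j)\in\cE$ uniformly, and ask the oracle whether $x_i^t\ge x_j^t$.
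\item If so, move the amount $\lambda^t$ from node $i$ to node $j$. If not, move it from $j$ to $i$.
\end{enumerate}
\caption{The Binary Oracle method of \cite{hanzely} with Rayleigh stepsizes}
\label{alg}
\end{algorithm}

No node adds noise to its value. The mask exists only in the analysis, and comes from the randomness of the stepsizes. In the next three lemmas, time is counted from the start of the phase, and $x^0$ is independent of the edges and stepsizes of the phase. The first lemma produces a very small mask from a deterministic start.

\begin{lem}[Seeding]\label{lem:seed}
Let $x^0$ be deterministic with $\|x^0\|_\infty\le1$. After $T=\lceil\tau L\rceil$ iterations at scale $e^{-L}$, the iterate is $(\sigma,\,3,\,16T^2e^{-L})$-masked for every $\sigma\in(0,e^{-3L}]$.
\end{lem}

The second lemma enlarges the mask. It holds however large $M/\sigma$ is, and this is why only polylogarithmically many heating phases are needed.

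\begin{lem}[Heating]\label{lem:heat}
Let $x^0$ be $(\sigma,M,\beta)$-masked. After $T=\lceil100\tau L\rceil$ iterations at scale $\sqrt2\sigma/(1+\gamma)$, the iterate is
$\bigl((1+\gamma)\sigma,\;M+8\sigma\sqrt L,\;\beta+5Te^{-L}\bigr)$-masked.
\end{lem}

The third lemma shows that the hidden chain contracts at the speed of Standard Gossip.

\begin{lem}[Cooling]\label{lem:cool}
Let $x^0$ be $(\sigma,M,\beta)$-masked and let $0<s\le\sigma$. After $T$ iterations at scale $s$, the iterate is $(s,\sqrt2s,\beta')$-masked, where
\[
\beta'=\beta+n\exp\Bigl(\frac Ms+\frac{\sigma^2}{2s^2}-\frac T{11\tau}\Bigr).
\]
\end{lem}

\subsection{Complexity Results}

Together, the three lemmas give our main result.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\cG$ be connected, $\tau\ge4m/\alpha(\cG)$, $R\ge\|c-\bar c\ones\|_\infty$ and $\delta\in(0,\frac12]$. With probability at least $1-\delta$, the iterates of Algorithm~\ref{alg} satisfy
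\[
\|x^k-\bar c\ones\|\le\varepsilon R
\]
simultaneously for all $\varepsilon\in(0,1/e]$ and all
\begin{equation}\label{eq:main}
k\;\ge\;C\tau\Bigl(\log^3\frac\tau\delta+\frac{\ell}{\log\ell}\,\log\frac1\varepsilon\Bigr),
\qquad\text{where }\ \ell=\log\frac{\tau\log(1/\varepsilon)}\delta .
\end{equation}
\end{thm}

The first term in \eqref{eq:main} pays for the phases before cooling and does not depend on $\varepsilon$. The bound of \cite[Theorem 6]{hanzely} is in expectation, and for that measure we obtain the following.

\begin{cor}\label{cor:mean}
Let $\tau,R$ be as in Theorem~\ref{thm:main} and $\varepsilon\in(0,1/e]$. For a suitable $\delta=\delta(\tau,\varepsilon)$, we have $\E\|x^k-\bar c\ones\|\le\varepsilon R$ for all $k\ge C'\tau\log^3(\tau/\varepsilon)$, where $C'$ is an absolute constant.
\end{cor}

If success is measured at the best iterate, no information about the system is needed.

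\begin{cor}\label{cor:universal}
There are an absolute constant $C''$ and a single random sequence of positive stepsizes such that, for every connected $\cG$ and every $c$, the Binary Oracle method almost surely satisfies
\[
\min_{t\le k}\|x^t-\bar c\ones\|\le\exp\Bigl(-\frac{\alpha(\cG)\,k}{C''m\log^2k}\Bigr)\qquad\text{for all sufficiently large }k .
\]
\end{cor}

\subsection{Limits of Predetermined Stepsizes}

The factor $\ell/\log\ell$ cannot be removed in general. Some nodes go unsampled for a long time, and if the stepsizes fall too far meanwhile, these nodes cannot reach the average.

\begin{thm}\label{thm:lower}
Let $\cG$ be regular, with $n$ larger than an absolute constant. Let $\|c-\bar c\ones\|_\infty=1$ and $\exp(-n^{1/4})\le\varepsilon\le1/n$. Run the Binary Oracle method with any nonnegative stepsizes, deterministic or random, that are independent of the sampled edges. If $\Prob(\|x^k-\bar c\ones\|_\infty\le\varepsilon)\ge\frac12$, then
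\[
k\;\ge\;\frac n{100}\cdot\frac{\log n}{\log\log n}\cdot\log\frac1\varepsilon .
\]
\end{thm}

Consider $d$-regular graphs with $\alpha=\Omega(d)$, such as complete graphs, so that we may take $\tau=O(n)$. For $\delta=\frac12$ and $\exp(-n^{1/4})\le\varepsilon\le\exp(-\log^3n)$, Theorems~\ref{thm:main} and~\ref{thm:lower} agree up to a constant factor.

\section{Conclusion}\label{sec:conclusion}

One comparison per iteration, with stepsizes fixed in advance, is enough to match Standard Gossip up to logarithmic factors on every graph. This answers the question of \cite{hanzely}. Our results are theoretical: the constants in the heating and settling phases are large, and we have not optimized them. We do not know whether these phases are needed, whether a deterministic sequence can do as well, or whether stepsizes that react to past oracle answers can remove the factor $\ell/\log\ell$.

\appendix

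\section{Proofs for Section~\ref{sec:private}}

Since $\tau/\delta\ge\max(4,n)$ and $C_0$ is large, we have $L\ge10$ and $e^L\ge2n$. Running the algorithm does not increase total variation distance. It is therefore enough to prove Lemmas~\ref{lem:heat} and~\ref{lem:cool} for $\beta=0$, that is, for $x^0=z+\sigma Z$ with $\|z\|_\infty\le M$. We will repeatedly use the Gaussian tail bound
\begin{equation}\label{eq:tail}
\Prob\bigl(\|Z\|_\infty>\sqrt{2L}\bigr)\le2ne^{-L}.
\end{equation}

\subsection{Two Lemmas}

\begin{lem}\label{lem:mask}
Let $X,X'\in\ones^\perp$ be random with $X\approx_{\beta_1}X'$ and $\Prob(\|X\|_\infty>M)\le\beta_2$. Suppose that, given some $\sigma$-field, $X'$ is Gaussian, and that its conditional covariance is $\succeq\sigma^2\mP$ outside an event of probability $\beta_3$. Then $X$ is $(\sigma,\;M+\sigma\sqrt{2L},\;2\beta_1+\beta_2+2\beta_3+2ne^{-L})$-masked.
\end{lem}

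\begin{proof}
A Gaussian law on $\ones^\perp$ with covariance $\succeq\sigma^2\mP$ has $\cN(0,\sigma^2\mP)$ as a convolution factor, and so does any mixture of such laws. Hence $X\approx_{\beta_1+\beta_3}z+\sigma Z$ for some $z$ independent of $Z$. By \eqref{eq:tail}, the event $\|z\|_\infty>M+\sigma\sqrt{2L}$ has probability at most $\beta_1+\beta_2+\beta_3+2ne^{-L}$. Replace $z$ by $0$ on this event.
\end{proof}

\begin{lem}\label{lem:products}
Let $B_0,\dots,B_{T-1}$ be independent Bernoulli$(p)$ variables, independent of the edges, and let $T\ge\tau L/p$. Put $\mQ_T=\mP$, $\mQ_t=(\mI-B_ta_ta_t^\top)\mQ_{t+1}$ and $b_t=\mQ_{t+1}^\top a_t$. Then:
\begin{enumerate}
\item[(i)] $\sum_tB_tb_tb_t^\top\preceq\mI$;
\item[(ii)] $\|\mQ_0\|^2\le e^{-L}$ with probability at least $1-ne^{-L}$;
\item[(iii)] $\sum_tb_tb_t^\top\preceq(4L/p)\,\mI$ with probability at least $1-ne^{-L}$.
\end{enumerate}
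\end{lem}

\begin{proof}
(i) Sum the identity $B_tb_tb_t^\top=\mQ_{t+1}^\top\mQ_{t+1}-\mQ_t^\top\mQ_t$ over $t$.

(ii) The columns of $\mQ_{t+1}$ lie in $\ones^\perp$ and are independent of $(a_t,B_t)$. So \eqref{eq:gap} gives $\E\|\mQ_0\|_F^2\le n(1-2p/\tau)^T\le ne^{-2L}$, and Markov's inequality applies.

(iii) Condition on the edges, and let $\mH_t=\sum_{r\ge t}(p/2-B_r)b_rb_r^\top$. Both $\mH_{t+1}$ and $b_t$ depend only on $B_{t+1},\dots,B_{T-1}$, and $\|b_t\|\le1$. For $y\in[0,1]$,
\[
\E\,e^{(p/2-B_t)y}\le\exp\bigl(py/2-p(1-e^{-y})\bigr)\le1 .
\]
Thus the average of $\exp((p/2-B_t)b_tb_t^\top)$ over $B_t$ is $\preceq\mI$. The Golden--Thompson inequality, $\tr e^{\mathbf A+\mathbf B}\le\tr(e^{\mathbf A}e^{\mathbf B})$ for symmetric $\mathbf A,\mathbf B$, now yields $\E\tr e^{\mH_t}\le\E\tr e^{\mH_{t+1}}$. Hence $\E\tr e^{\mH_0}\le n$, and $\mH_0\preceq L\mI$ with probability at least $1-ne^{-L}$. On that event, (i) gives $\frac p2\sum_tb_tb_t^\top\preceq(L+1)\mI$.
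\end{proof}

\subsection{Proof of Lemma~\ref{lem:seed}}

Let $s=\eta=e^{-L}$. Let $\tilde x^t$ follow \eqref{eq:iter} with $\xi_t+\eta N_t$ in place of $\xi_t$. Shifting a unimodal density bounded by $1$ by an amount $h$ changes it by at most $|h|$ in total variation. Therefore $x^T\approx_{T\eta}\tilde x^T$. Define also
\[
\hat x^t=x^t-s\eta\sum_{r<t}N_r\sgn\ip{a_r}{x^r}\,a_r .
\]
By induction, $\tilde x^T=\hat x^T$ provided that $\sgn\ip{a_t}{\hat x^t}=\sgn\ip{a_t}{x^t}$ for all $t<T$.

Fix $t$ and condition on the edges. If no earlier edge meets the edge of iteration $t$, the two inner products coincide. Otherwise, let $r<t$ be the last iteration whose edge does. Then
\[
\ip{a_t}{x^t}=\ip{a_t}{x^r}-s\xi_r\sgn\ip{a_r}{x^r}\,\ip{a_t}{a_r},\qquad|\ip{a_t}{a_r}|\ge\tfrac12 .
\]
As $\xi_r$ is independent of $x^r$, this variable has density at most $2/s$. It is also independent of $N_0,\dots,N_{T-1}$. The signs can differ only if $|\ip{a_t}{x^t}|\le s\eta\sum_{q<T}|N_q|$, which has probability at most $4T\eta$. Summing over $t$ gives $x^T\approx_{\beta_1}\hat x^T$ with $\beta_1=5T^2e^{-L}$.

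Given the edges and the $\xi_t$, the vector $\hat x^T$ is Gaussian with covariance $e^{-4L}\sum_ta_ta_t^\top$. If the sampled edges do not connect $\cV$, some unit vector in $\ones^\perp$ is orthogonal to all the $a_t$, and then $\|\mQ_0\|=1$ in Lemma~\ref{lem:products} with $p=1$. This has probability at most $\beta_3=ne^{-L}$. If they do connect $\cV$, then $\sum_ta_ta_t^\top\succeq\mP/(2n^2)$, so the covariance is $\succeq e^{-6L}\mP\succeq\sigma^2\mP$.

Finally, $\|x^T\|_\infty\le1+s\sum_t\xi_t$, which exceeds $2$ with probability at most $\beta_2=2Te^{-L}$. Apply Lemma~\ref{lem:mask}, using $\sigma\sqrt{2L}\le1$ and $n\le T$. \qed

\subsection{Proof of Lemma~\ref{lem:heat}}

Rescale so that the scale is $1$, that is, $\sigma=(1+\gamma)/\sqrt2$. Define $\theta,\theta_+>0$ by
\[
\sigma^2=\tfrac12+\theta^2,\qquad(1+\gamma)^2\sigma^2=\tfrac12+\theta_+^2 .
\]
Then $\gamma\le\theta^2\le\theta_+^2\le3\gamma$. By Lemma~\ref{lem:hidden} with $\kappa=1$, the iterate $x^T$ has the law of $z^T+Z/\sqrt2$, where
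\begin{equation}\label{eq:hot}
z^0=z+\theta Z',\qquad z^{t+1}=z^t-\clip_{\xi_t}\bigl(2\ip{a_t}{z^t}+N_t\bigr)a_t .
\end{equation}
Since $4\sqrt{2L}\le8\sigma\sqrt L$, it suffices to show that $z^T$ is $(\theta_+,\,M+4\sqrt{2L},\,5Te^{-L})$-masked.

\medskip\noindent\emph{Step 1: the hidden chain stays bounded.}
The map $u\mapsto u-\clip_\xi(2u+N)$ is continuous with slopes $\pm1$. Consider two copies of the recursion in \eqref{eq:hot} driven by the same $a_t,\xi_t,N_t$. A step multiplies the component of their difference along $a_t$ by a number in $[-1,1]$, and preserves the orthogonal component. So the two affected entries of the difference are replaced by convex combinations of themselves, and its $\ell_\infty$ norm does not increase.

By Lemma~\ref{lem:hidden} with $\kappa=0$ and $z^0=0$, the law $\cN(0,\mP)$ is invariant for \eqref{eq:iter} at scale $1$. Let $z_*^t$ be a copy of the recursion started from $\cN(0,\mP/2)$. By Lemma~\ref{lem:hidden} with $\kappa=1$, we have $z_*^t+Z/\sqrt2\sim\cN(0,\mP)$. Dividing characteristic functions shows that $z_*^t\sim\cN(0,\mP/2)$ for all $t$. Now $\|z^T\|_\infty\le M+\theta\|Z'\|_\infty+\|z_*^0\|_\infty+\|z_*^T\|_\infty$, and \eqref{eq:tail} gives
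\begin{equation}\label{eq:bounded}
\Prob\bigl(\|z^T\|_\infty>M+3\sqrt{2L}\bigr)\le6ne^{-L}.
\end{equation}

\noindent\emph{Step 2: a constant fraction of the steps add Gaussian noise.}
Let $\eta^2=1/(32L)$ and $p=1/100$. Let $\Gamma$ be the restriction of the measure $\cN(0,\eta^2)$ to $[-\frac14,\frac14]$. Its mass is at least $1-2e^{-L}$. Let $\pi_o$ be the law of $\clip_\xi(o+\eta N)$. We claim that for every $o\in\R$ there is a probability measure $\nu_o$ with
\begin{equation}\label{eq:minor}
\pi_o\ge p\,\nu_o*\Gamma .
\end{equation}
If $|o|\le2$, no clipping occurs on the event $\{\xi\ge3,\ |\eta N|\le\frac14\}$. Since $e^{-9/2}\ge p$, we can take $\nu_o$ to be the point mass at $o$. If $o>2$, the clipped value equals $\xi$ on the event $\{\frac14\le\xi\le\frac54,\ |\eta N|\le\frac14\}$. The Rayleigh density is at least $\frac15$ on $[\frac14,\frac54]$, so $\pi_o$ dominates $\frac1{10}$ times Lebesgue measure there. Take $\nu_o$ uniform on $[\frac12,1]$. Then $\nu_o*\Gamma$ is supported in $[\frac14,\frac54]$ and has density at most $2$, so \eqref{eq:minor} holds. The case $o<-2$ is symmetric.

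Let $\nu_o'$ be the measure $\pi_o-p\,\nu_o*\Gamma$, whose mass is at least $1-p$, normalized to mass one. Both $\pi_o$ and
\[
\tilde\pi_o=p\,\nu_o*\cN(0,\eta^2)+(1-p)\nu_o'
\]
dominate $p\,\nu_o*\Gamma+(1-p)\nu'_o$. Their total variation distance is therefore at most $2e^{-L}$.

Split $N_t$ in \eqref{eq:hot} into independent parts of variances $1-\eta^2$ and $\eta^2$. A step then consists of forming $o=2\ip{a_t}{z^t}+\sqrt{1-\eta^2}N_t'$ and subtracting $a_t$ times a sample from $\pi_o$. Replacing $\pi_o$ by $\tilde\pi_o$ gives the chain
\[
\tilde z^0=z^0,\qquad O_t=2\ip{a_t}{\tilde z^t}+\sqrt{1-\eta^2}\,N_t',\qquad
\tilde z^{t+1}=\tilde z^t-(\Delta_t+\eta B_tN_t'')\,a_t .
\]
Here the $B_t$ are independent Bernoulli$(p)$ variables. The variable $\Delta_t$ is drawn from $\nu_{O_t}$ if $B_t=1$ and from $\nu'_{O_t}$ otherwise, as a function of $O_t$, $B_t$ and an independent uniform variable $U_t$. Coupling the two chains step by step gives
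\begin{equation}\label{eq:couple}
z^T\approx_{2Te^{-L}}\tilde z^T .
\end{equation}

\noindent\emph{Step 3: the new chain is conditionally Gaussian.}
Condition on $z$ and on all $a_t,B_t,U_t$. The remaining randomness $\omega=(Z',(N_t'),(N_t''))$ is a standard Gaussian vector in $\ones^\perp\times\R^T\times\R^T$. The quantities
\[
\zeta^t=\theta Z'-\eta\sum_{r<t}B_rN_r''a_r,\qquad \bar O_t=2\ip{a_t}{\zeta^t}+\sqrt{1-\eta^2}\,N_t'
\]
are linear in $\omega$. We have $\tilde z^t-\zeta^t=z-\sum_{r<t}\Delta_ra_r$ and $O_t=\bar O_t+2\ip{a_t}{\tilde z^t-\zeta^t}$. By induction, $\tilde z^T-\zeta^T$ is a function of $\bar O=(\bar O_0,\dots,\bar O_{T-1})$.

Condition on $\bar O$ as well. The projection of $\omega$ onto the kernel of $\bar O$ remains standard Gaussian, and the orthogonal component is fixed. So $\tilde z^T$ is Gaussian, with a covariance $\Sigma$ given by
\begin{equation}\label{eq:variational}
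v^\top\Sigma v=\max\bigl\{\ip{v}{\zeta^T(\omega)}^2/\|\omega\|^2\;:\;\omega\ne0,\ \bar O(\omega)=0\bigr\}.
\end{equation}

\noindent\emph{Step 4: the covariance is large.}
Assume that the bounds in (ii) and (iii) of Lemma~\ref{lem:products} hold. This fails with probability at most $2ne^{-L}$. For a unit vector $v\in\ones^\perp$, put $v^t=\mQ_tv$, and consider the point $\omega$ with coordinates
\[
Z'=\frac{v^0}\theta,\qquad N_t''=-\frac{B_t\ip{b_t}{v}}\eta,\qquad N_t'=-\frac{2\ip{a_t}{v^t}}{\sqrt{1-\eta^2}} .
\]
Since $v^{t+1}=v^t+B_t\ip{b_t}{v}a_t$, we get $\zeta^t(\omega)=v^t$ for all $t$. Hence $\zeta^T(\omega)=v$ and $\bar O(\omega)=0$. Also $\ip{a_t}{v^t}=(1-B_t)\ip{b_t}{v}$, so Lemma~\ref{lem:products} gives
\[
\|\omega\|^2\le\frac{e^{-L}}\gamma+\frac1{\eta^2}+5\cdot\frac{4L}p\le L+32L+2000L\le2100L .
\]
By \eqref{eq:variational}, $\Sigma\succeq\mP/(2100L)\succeq3\gamma\mP\succeq\theta_+^2\mP$.

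Apply Lemma~\ref{lem:mask} to $z^T$ and $\tilde z^T$, using \eqref{eq:bounded} and \eqref{eq:couple}. The resulting $\ell_\infty$ bound is at most $M+4\sqrt{2L}$, and the error is at most $(4T+12n)e^{-L}\le5Te^{-L}$. \qed

\subsection{Proof of Lemma~\ref{lem:cool}}

Rescale so that $s=1$. By Lemma~\ref{lem:hidden} with $\kappa=0$, the iterate $x^T$ has the law of $z^T+Z$, where
\[
z^0=z+\sqrt{\sigma^2-1}\,Z',\qquad z^{t+1}=z^t-\clip_{\xi_t}(\ip{a_t}{z^t})\,a_t .
\]
Let $\Phi(u)=\sum_i(\cosh u_i-1)$. The Gaussian moment generating function gives $\E\Phi(z^0)\le n\exp(M+\sigma^2/2)$. We will show that
\begin{equation}\label{eq:drift}
\E[\Phi(z^{t+1})\mid z^t]\le\Bigl(1-\frac1{11\tau}\Bigr)\Phi(z^t).
\end{equation}
This proves the lemma. Indeed, $\|z^T\|_\infty>\sqrt2$ implies $\Phi(z^T)>1$, which has probability at most $\E\Phi(z^T)$, and we may replace $z^T$ by $0$ on that event.

Write $u=z^t$ and $w_i=\sinh(u_i/2)$, so that $\Phi(u)=2\|w\|^2$. Let the values on the sampled edge $(i,j)$ be $q\pm b$ with $b\ge0$. The step replaces $b$ by $b'=\max(b-\xi_t/\sqrt2,0)$, and so lowers $\Phi$ by $2\cosh q\,(\cosh b-\cosh b')\ge0$.

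With probability $1/e$ we have $\xi_t\ge\sqrt2$. In that case $\cosh b'-1\le(\cosh b-1)/e$, because $e^{-y}(\cosh y-1)=\frac12(1-e^{-y})^2$ increases on $[0,\infty)$. Moreover,
\[
(w_i-w_j)^2=(\cosh q+1)(\cosh b-1)\le2\cosh q\,(\cosh b-1).
\]
The expected decrease of $\Phi$ is therefore at least
\begin{equation}\label{eq:decrease}
\frac{1-1/e}{e}\cdot\frac1m\sum_{(i,j)\in\cE}(w_i-w_j)^2\;\ge\;0.23\cdot\frac4\tau\,\|w-\bar w\ones\|^2 ,
\end{equation}
where $\bar w$ is the mean of $w$.

We next show that $\|w\|^2\le5\|w-\bar w\ones\|^2$. This is trivial if $\bar w=0$, and by symmetry we may assume $\bar w>0$. Let $\psi=\sinh^{-1}$, which is odd, increasing, and concave on $[0,\infty)$. Let $r_i=|w_i-\bar w|/\bar w$. If $w_i\ge0$, then $\psi(w_i)\ge(1-r_i)\psi(\bar w)$. If $w_i<0$, then $r_i>1$ and $\psi(w_i)\ge-\psi(r_i\bar w)\ge-r_i\psi(\bar w)$. In both cases
\[
\psi(w_i)\ge(1-2r_i)\psi(\bar w).
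\]
Since $\sum_i\psi(w_i)=\frac12\sum_iu_i=0$, we get $\sum_ir_i\ge n/2$. By Cauchy--Schwarz, $n\bar w^2\le4\|w-\bar w\ones\|^2$, which is the claimed inequality.

So \eqref{eq:decrease} is at least $0.092\,\Phi(u)/\tau$, and \eqref{eq:drift} follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Assume $\bar c=0$ and $R=1$.

\medskip\noindent\emph{Before cooling.}
Let $\sigma_j=(1+\gamma)^{j-J}$, so that $\sigma_0\le e^{-3L}$ and $\sigma_J=1$. Heating phase $j$ has scale $\sqrt2\sigma_{j-1}/(1+\gamma)$. Apply Lemma~\ref{lem:seed} with $\sigma=\sigma_0$, and then Lemma~\ref{lem:heat} $J$ times. After heating, the iterate is masked with $\sigma=1$ and
\[
M=3+8\sqrt L\sum_{j<J}\sigma_j\le3+8\sqrt L/\gamma\le10^5L^{3/2}.
\]
By Lemma~\ref{lem:cool} with $s=\sigma=1$, settling adds at most $ne^{-L}$ to the error. The iterate is then $(1,\sqrt2,\beta_0)$-masked. Since $J=O(L^2)$, we have $\beta_0=O(\tau^2L^3e^{-L})$, with an implied constant that does not depend on $C_0$. As $e^{-L}=(\delta/\tau)^{C_0}$ and $\tau/\delta\ge4$, we can fix $C_0$ so that $\beta_0\le\delta/2$. These phases take $O(\tau L^3)$ iterations.

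\medskip\noindent\emph{The limit is the average.}
Let $\rho_j=(\ell_1\cdots\ell_j)^{-1/2}$ and $\rho_0=1$, and note that $\ell_j\ge\log32$. Apply Lemma~\ref{lem:cool} to cooling phase $j$, with $\sigma=\rho_{j-1}$, $M=\sqrt2\rho_{j-1}$ and $s=\rho_j$. The error grows by at most
\[
n\exp\bigl(\sqrt{2\ell_j}+\ell_j/2-3\ell_j\bigr)\le\tau e^{-\ell_j}=\delta_j .
\]
Since $\sum_j\delta_j\le\delta/4$, the iterate at the end of phase $j$ is $(\rho_j,\sqrt2\rho_j,3\delta/4)$-masked. The scales are summable, so $x^k$ converges almost surely to some $x^\infty$. Letting $j\to\infty$ shows that $\Prob(\|x^\infty\|>r)\le3\delta/4$ for every $r>0$. Hence $\Prob(x^\infty\ne0)\le3\delta/4$.

\medskip\noindent\emph{The rate.}
By Markov's inequality, with probability at least $1-\delta_i$ the sum of the $\xi_t$ over cooling phase $i$ is at most $68\tau\ell_i/\delta_i=68\ell_ie^{\ell_i}\le e^{3\ell_i}$. So with probability at least $1-\delta$, these bounds hold for all $i$ and $x^\infty=0$. We work on this event, which does not depend on $\varepsilon$.

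For $i>j$ we have $\rho_i\le1.8^{-(i-j)}\rho_j$ and $e^{3\ell_i}\le(1+i-j)^6e^{3\ell_j}$. For $j/2\le i\le j$ we have $\ell_i\ge\ell_j-\log4\ge\sqrt{\ell_j}$, which gives $\rho_j\le\ell_j^{-j/8}$. Thus, at every time $k$ after the end of cooling phase $j$,
\begin{equation}\label{eq:rate}
\|x^k\|\le\sum_{t\ge k}s_t\xi_t\le\sum_{i>j}\rho_ie^{3\ell_i}\le O(1)\cdot\exp\Bigl(3\ell_j-\frac j8\log\ell_j\Bigr).
\end{equation}

Let $K=L+\log(1/\varepsilon)$ and $j=\lceil C_1K/\log\ell\rceil$, with $C_1\ge1$ to be chosen. We have $\log4\le\ell\le K$ and $\log K\le\sqrt K$. Hence $j^2\ge K\ge\log(1/\varepsilon)$, and so $\ell_j\ge\ell$. Also $\log K=O(\ell)$, so $\ell_j=O(\ell+\log C_1)$. The exponent in \eqref{eq:rate} is then at most $O(K+\log C_1)-C_1K/8$. For a large absolute constant $C_1$, this gives $\|x^k\|\le e^{-K}\le\varepsilon$.

Cooling phase $j$ ends after
\[
O(\tau L^3+\tau j\ell_j)=O\Bigl(\tau L^3+\tau\frac\ell{\log\ell}\Bigl(L+\log\frac1\varepsilon\Bigr)\Bigr)
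\]
iterations. If $L\le\log(1/\varepsilon)$, this has the form \eqref{eq:main}. Otherwise $\ell\le2L$, and it is $O(\tau L^3)$. \qed

\subsection{Proof of Corollary~\ref{cor:mean}}

Assume $\bar c=0$ and $R=1$, and take $\delta=(\varepsilon/\tau)^4$. Then $L$ and $\ell$ are $O(\log(\tau/\varepsilon))$, so the threshold in \eqref{eq:main} is $O(\tau\log^3(\tau/\varepsilon))$. We always have $\|x^k\|\le\sqrt n+\sum_ts_t\xi_t$, and $\sum_ts_t=O(\tau L^3)$. Hence $(\E\|x^k\|^2)^{1/2}=O(\tau L^3)$. For $k$ beyond the threshold, Cauchy--Schwarz on the failure event gives
\[
\E\|x^k\|\le\varepsilon+O(\sqrt\delta\,\tau L^3)=\varepsilon+O\Bigl(\varepsilon\cdot\frac\varepsilon\tau\log^3\frac\tau\varepsilon\Bigr)=O(\varepsilon).
\]
It remains to divide $\varepsilon$ by an absolute constant. \qed

\subsection{Proof of Corollary~\ref{cor:universal}}

The sequence consists of rounds $r=1,2,\dots$, and round $r$ consists of runs $i=1,\dots,r$. Run $i$ uses the first $2^r$ stepsizes of the schedule, with fresh Rayleigh variables and with
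\[
\tau=2^i,\qquad\delta=2^{-r},\qquad R=2^r+S,
\]
where $S$ is the sum of all stepsizes of earlier runs. Nothing here depends on $\cG$ or $c$.

Each stepsize of a run is at most $R\xi_t$. By Markov's inequality and the Borel--Cantelli lemma, almost surely for all large $r$, the $\xi_t$ of each run in round $r$ sum to at most $4^r$. Each such run multiplies $1+S$ by at most $2^{O(r)}$, so $\log R=O(r^3)$ in round $r$ for all large $r$.

Once $2^r\ge\|c-\bar c\ones\|_\infty$, every run starts within $\ell_\infty$ distance $R$ of $\bar c\ones$. For large $r$, one run of round $r$ has $4m/\alpha\le\tau<8m/\alpha$. Apply Theorem~\ref{thm:main} to that run, conditionally on the past, with $\log(1/\varepsilon)=2^r/(C_2\tau r)$. Here $\ell=O(r)$, so the threshold in \eqref{eq:main} is at most $2^r$ when $C_2$ is a large absolute constant and $r$ is large. The failure probabilities $2^{-r}$ are summable. Almost surely for all large $r$, this run therefore ends with error at most
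\[
\exp\Bigl(O(r^3)-\frac{2^r}{C_2\tau r}\Bigr)\le\exp\Bigl(-\frac{2^r}{2C_2\tau r}\Bigr).
\]
If $r$ is the last round completed by time $k$, then $2^r\le k\le(r+1)2^{r+2}$. So $2^r/r=\Omega(k/\log^2k)$, and the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

By conditioning, we may assume that the stepsizes are deterministic. Let $\bar c=0$. Since $\cG$ is regular, a given node lies on the sampled edge with probability $2/n$.

Let $W=\lfloor n\log n/90\rfloor$ and $r=\lceil\sqrt n\rceil$. Split the first $k$ iterations into $B=\lceil k/W\rceil$ blocks of length $W$, padding the last block with zero stepsizes. Suppose that
\begin{equation}\label{eq:few}
B+1\le\frac{\log(1/\varepsilon)}{\log\log n}.
\end{equation}
We will show that then $\Prob(\|x^k\|_\infty\le\varepsilon)<\frac12$. This proves the theorem, because the failure of \eqref{eq:few}, together with $k\ge(B-1)W$ and $\varepsilon\le1/n$, gives the stated bound for large $n$.

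\medskip\noindent\emph{The stepsizes drop sharply after some block.}
Let $\Lambda_b$ be the $r$-th largest stepsize in block $b$. Set $\Lambda_0=2$, and regard time $0$ as the end of block $0$. Let $S_b=\varepsilon+\sum_{b'>b}\Lambda_{b'}$ for $-1\le b\le B$. Since $S_{-1}/S_B\ge1/\varepsilon$, assumption \eqref{eq:few} yields some $b\in\{0,\dots,B\}$ with $S_{b-1}/S_b\ge\log n$. For this $b$,
\[
\Lambda_b\ge(\log n-1)S_b .
\]

\noindent\emph{Some node is left behind.}
Call node $i$ \emph{far} at time $t$ if $|x_i^t|\ge\Lambda_b/2$. We claim that, with probability $1-o(1)$, some node is far at the time $t_1$ when block $b$ ends. This is clear for $b=0$, so let $b\ge1$.

Let $F_t$ be the number of far nodes at time $t$, and let $X_t$ be the number of them on the sampled edge. Then $\E[X_t\mid x^t]=2F_t/n$. A step of size at least $\Lambda_b$ turns every sampled node that is not far into a far one. Hence
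\[
F_{t+1}\ge F_t-2X_t+2\,\ind{\lambda^t\ge\Lambda_b}.
\]
For $0\le\theta\le\frac14$ we have $e^{2\theta X_t}\le1+4\theta X_t$, so $\E[e^{2\theta X_t}\mid x^t]\le e^{8\theta F_t/n}$. With $\theta_t=\frac14(1-8/n)^{t_1-t}$, it follows that
\[
\E\,e^{-\theta_{t+1}F_{t+1}}\le\exp\bigl(-2\theta_{t+1}\ind{\lambda^t\ge\Lambda_b}\bigr)\,\E\,e^{-\theta_tF_t}.
\]
Throughout the block, $\theta_t\ge\frac14e^{-9W/n}\ge\frac14n^{-1/10}$, and at least $r$ of its stepsizes are $\ge\Lambda_b$. Therefore $\Prob(F_{t_1}=0)\le\E\,e^{-F_{t_1}/4}\le\exp(-n^{2/5}/2)$, as claimed.

\medskip\noindent\emph{That node does not catch up.}
Condition on the history up to $t_1$, and fix a far node $i$. The later blocks contain at most $Br$ steps whose size exceeds the value $\Lambda_{b'}$ of their block. Since $B\le n^{1/4}$, the probability that any of them involves $i$ is at most $2Br/n=o(1)$.

The other later steps move $x_i$ by a total whose expectation is at most $(2W/n)S_b\le S_b\log n/45$. By Markov's inequality, this total exceeds $S_b\log n/4$ with probability at most $4/45$. So with probability at least $1-4/45-o(1)$,
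\[
|x_i^k|\ge\frac{\log n-1}2\,S_b-\frac{\log n}4\,S_b>S_b\ge\varepsilon .
\]
For large $n$ this probability exceeds $\frac12$. \qed

\section{Notation Glossary}

\begin{center}
\begin{tabular}{|c|l|}
\hline
$n,\ m,\ \alpha$ & number of nodes, number of edges, algebraic connectivity\\
$a_t$ & unit vector of the edge sampled in iteration $t$\\
$\mP$ & orthogonal projection onto $\ones^\perp$\\
$\tau,\ R$ & upper bounds on $4m/\alpha$ and on $\|c-\bar c\ones\|_\infty$\\
\hline
$\xi_t,\ s_t,\ \lambda^t$ & Rayleigh variable, scale, stepsize $s_t\xi_t/\sqrt2$\\
$Z,\ Z'$ & Gaussian vectors with law $\cN(0,\mP)$\\
$z^t$ & hidden chain \eqref{eq:hidden}\\
\hline
$\varepsilon,\ \delta$ & accuracy, failure probability\\
$L,\ \gamma$ & $C_0\log(\tau/\delta)$ and $10^{-4}/L$\\
$\ell,\ \ell_j$ & $\log(\tau\log(1/\varepsilon)/\delta)$ and $\log(8j^2\tau/\delta)$\\
\hline
\end{tabular}
\end{center}

\end{document}
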